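# The Price of the Semi-Dual in Sparse Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared 2-norm regularization gives optimal transport (OT) sparse plans and two smooth objectives: a dual, and a semi-dual obtained by eliminating one of the two potentials. We show that this elimination can be very costly. Consider $m\times n$ problems ($m,n$ even) with costs in $[0,1]$, marginals at most twice uniform, regularization $\gamma\le mn/4$ and accuracy $\varepsilon\le10^{-3}$. Maximizing the semi-dual takes $\Theta(\min\{m,\sqrt{mn/(\gamma\varepsilon)}\})$ oracle calls in the worst case, once this quantity exceeds an absolute constant. The lower bound holds for all randomized algorithms, even if each call reveals the whole current plan. In contrast, $O(\varepsilon^{-1}\log^2(mn))$ gradients of the *dual* suffice for the same task. For $m=n$, $\gamma=\varepsilon n$ and $\varepsilon\ge n^{-1/2}$, the two bounds are $\sqrt n/\varepsilon$ and $\log^2n/\varepsilon$. At fixed accuracy, no deterministic method attains the faster rate using only exact block updates and dual points whose plans have $\tilde O(n)$ nonzeros, whereas a randomized method does.

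## 1 Introduction

Regularized OT problems are usually solved through their potentials. A solver proposes potentials, forms the associated plan, and corrects the potentials according to the marginals of that plan. With entropic regularization, the number of rounds depends very little on the size of the problem: $O(\varepsilon^{-2}\log n)$ Sinkhorn iterations approximate an $n\times n$ problem with bounded costs to within $\varepsilon$ (Dvurechensky et al., 2018).

Blondel, Seguy and Rolet (2018) proposed the squared 2-norm as a way to keep plans sparse. They derived its dual and semi-dual, and noted that accelerated gradient ascent needs $O(1/\sqrt{\gamma\varepsilon})$ iterations. They expected similar rates for the entropic and quadratic semi-duals. In experiments with small $\gamma$, they found the semi-dual faster than the dual, and alternating minimization very slow. It is natural to ask how far their rate can be improved by a solver designed for these objectives, and which objective such a solver should use.

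**Our contributions.** We determine the worst-case number of semi-dual calls up to a constant factor, jointly in $m,n,\gamma,\varepsilon$, in the range given in the abstract (§3.1). No algorithm improves on the better of accelerated gradient ascent and reading the cost matrix row by row. For deterministic algorithms, we extend the lower bound to exact updates of both potentials and to dual calls with sparse plans (§3.2).

We then show that the dual has no such barrier. Combining its gradients along one direction gives a method with polylogarithmic dependence on the dimensions. A randomized version only evaluates sparse plans (§4). Table 1 summarizes these results, and §5 compares them with entropic regularization.

**Table 1.** Worst-case number of calls needed to find an $\varepsilon$-maximizer of the semi-dual. Here $m=n\ge\varepsilon^{-2}$ is even, $\varepsilon\le 10^{-3}$, $\gamma=\varepsilon n$, and all marginal weights are at most $2/n$.

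| Calls allowed | Deterministic | Randomized |
|---|---|---|
| Semi-dual | $\Theta(\sqrt n/\varepsilon)$ | $\Theta(\sqrt n/\varepsilon)$ |
| Semi-dual, both orientations | $\Theta(\sqrt n/\varepsilon)$ | not studied here |
| Dual, plans with $\tilde O(n/\varepsilon^2)$ nonzeros | $\tilde\Omega(\varepsilon\sqrt n)$ | $O(\log^2 n/\varepsilon)$ |
| Dual, unrestricted | $O(\log^2 n/\varepsilon)$ | $O(\log^2 n/\varepsilon)$ |

**Notation.** The probability simplex in $\mathbb R^m$ is $\triangle^m$, and $P_{\triangle^m}$ is the Euclidean projection onto it. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $|T|$ for the sum of the entries of $T\ge0$, and $[x]_+=\max\{x,0\}$. Inequalities and quotients of vectors are entrywise. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

## 2 Background

**Regularized transport.** Throughout, $m,n\ge2$, the marginals $a\in\triangle^m$ and $b\in\triangle^n$ are positive, $C\in[0,1]^{m\times n}$ and $\gamma>0$. Put $\mu=(a,b)$ and $AT=(T\mathbf 1_n,T^\top\mathbf 1_m)$. We study

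$$\mathrm{OT}_\gamma=\min_{T\ge0,\ AT=\mu}\ \langle T,C\rangle+\frac\gamma2\|T\|^2 .$$

Its solution is $T^\star$, and $\mathrm{OT}$ denotes the unregularized value. For $y=(\alpha,\beta)$, the Lagrangian is

$$\mathcal L(T,y)=\langle T,C\rangle+\frac\gamma2\|T\|^2+\langle y,\mu-AT\rangle .$$

**Dual and semi-dual.** We use the following facts from Blondel et al. (2018, §3). The dual $D(y)=\min_{T\ge0}\mathcal L(T,y)$ is attained at $T(y)$, where

$$T(y)_{ij}=\frac{[\alpha_i+\beta_j-c_{ij}]_+}{\gamma},\qquad D(y)=\langle y,\mu\rangle-\frac\gamma2\|T(y)\|^2,\qquad\nabla D(y)=\mu-AT(y).$$

The semi-dual is

$$S(\alpha)=\max_\beta D(\alpha,\beta)=\min_{T\ge0,\ T^\top\mathbf 1=b}\mathcal L(T,(\alpha,0)).\tag{1}$$

The maximizer $\beta(\alpha)$ is the unique solution of

$$\sum_i[\alpha_i+\beta_j-c_{ij}]_+=\gamma b_j\quad\text{for all }j,\tag{2}$$

and $\nabla S(\alpha)=a-T(\alpha,\beta(\alpha))\mathbf 1$. Both $D$ and $S$ attain the maximum $\mathrm{OT}_\gamma$. An *$\varepsilon$-maximizer* is a point of value at least $\mathrm{OT}_\gamma-\varepsilon$. If $(\alpha,\beta)$ is one for $D$, then $\alpha$ is one for $S$.

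**Oracles.** An algorithm knows $a,b,\gamma$ and may compute freely. It learns about $C$ only through calls of the following types.

**Definition 1** *(Calls).*

- A *semi-dual call* at $\alpha$ returns $\beta(\alpha)$ and $T(\alpha,\beta(\alpha))$.
- A *transposed call* does the same with the roles of rows and columns exchanged.
- A *dual call* at $y$ returns $T(y)$. Its *size* is the number of nonzero entries of $T(y)$.

Each answer determines the corresponding value and gradient. Thus L-BFGS on the semi-dual, with any line search, makes only semi-dual calls. Alternating minimization makes semi-dual and transposed calls in turn.

**Size of the potentials.** Let

$$\Lambda=1+\gamma\|a\|_\infty\|b\|_\infty .$$

We call the marginals *flat* if $a\le 2/m$ and $b\le2/n$. For flat marginals and $\gamma\le mn/4$, we have $\Lambda\le2$. This restriction on $\gamma$ is mild, since beyond it the regularization term exceeds $1/8$ on every feasible plan.

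**Lemma 1** *(Bounded potentials).* The dual has a maximizer $y^\star\in[-\Lambda,\Lambda]^{m+n}$.

Appendix A.1 contains the proof.

## 3 Semi-dual calls: a square-root barrier

### 3.1 Randomized algorithms

Column $j$ of the semi-dual plan is $b_jP_{\triangle^m}((\alpha-c_j)/(\gamma b_j))$, where $c_j$ is column $j$ of $C$. This is a $1/\gamma$-Lipschitz function of $\alpha$, so $S$ is $n/\gamma$-smooth. The constant is attained: at $C=0$ and $\alpha=0$, the Hessian is $-(n/\gamma)(I-\mathbf 1\mathbf 1^\top/m)$. The constant $1/\gamma$ stated by Blondel et al. (2018, §5) therefore applies to a single column, and not to the sum.

**Proposition 1** *(Two baselines).* Accelerated gradient ascent finds an $\varepsilon$-maximizer of $S$ with $\lceil\Lambda\sqrt{2mn/(\gamma\varepsilon)}\rceil$ semi-dual calls. Moreover, $m$ semi-dual calls determine $C$.

This is also proved in Appendix A.1. To show that nothing better is possible, we use the following family.

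**Definition 2** *(Two-block instances).* Let $m,n$ be even and $0<w\le1/2$.

- Half of the rows are *light*, with mass $2w/m$ each. The others are *heavy*, with mass $2(1-w)/m$ each.
- The columns are divided in the same way, with masses $2w/n$ and $2(1-w)/n$.
- Heavy–heavy costs are $0$, mixed costs are $1$, and light–light costs are arbitrary in $[0,1]$.

These marginals are flat, and they are uniform when $w=1/2$.

**Theorem 1** *(Lower bound for the semi-dual).* Let $m,n,w$ be as in Definition 2, let $\gamma\le mn/4$, and let $N$ be an integer with

$$1\le N\le10^{-3}\min\Big\{m,\sqrt{\frac{mn}{\gamma w}}\Big\}.$$

For every randomized algorithm that makes at most $N$ semi-dual calls, there is a two-block instance on which its output $\alpha$ satisfies $S(\alpha)<\mathrm{OT}_\gamma-w/500$ with probability at least $1/2$.

The proof is in Appendix A.3. It exploits the thresholding that makes plans sparse. If $k$ rows lead the others by a margin $\gamma b_j/k$, then column $j$ sees none of the others. A call can then uncover about $k$ rows and advance through the range of costs by about $\gamma b_j/k$. These two limits balance at $\sqrt{m/(\gamma b_j)}$ calls. Drawing the costs from a memoryless distribution makes this argument valid for arbitrary adaptive queries.

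**Corollary 1** *(Complexity of the semi-dual).* Let $m,n$ be even, $\gamma\le mn/4$ and $\varepsilon\le10^{-3}$. Suppose that $Q=\min\{m,\sqrt{mn/(\gamma\varepsilon)}\}\ge10^5$. Over instances with flat marginals, $\Theta(Q)$ semi-dual calls are necessary and sufficient to find an $\varepsilon$-maximizer of $S$ with probability $2/3$.

*Proof.* For necessity, take $w=500\varepsilon$ and $N=\lfloor Q/25000\rfloor$ in Theorem 1. For sufficiency, use Proposition 1 with $\Lambda\le2$. $\square$

For uniform marginals, the choice $w=1/2$ gives the order $\min\{m,\sqrt{mn/\gamma}\}$. This is tight at every fixed $\varepsilon\le10^{-3}$.

### 3.2 Block updates and sparse dual calls

In the instances behind Theorem 1, the unknown costs depend only on the row, and one transposed call reveals them. For deterministic algorithms, the barrier persists even when such calls are allowed.

**Theorem 2** *(Lower bound with both potentials).* Let $m,n,w$ be as in Definition 2, let $\gamma\le mn/4$, and let $N$ be an integer with

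$$1\le N\le10^{-3}\min\Big\{m,n,\sqrt{\frac{mn}{\gamma w}}\Big\}.$$

Consider a deterministic algorithm that, on every two-block instance, makes at most $N$ semi-dual or transposed calls, together with dual calls whose sizes $s_1,s_2,\dots$ satisfy

$$\sum_t\sqrt{s_t}\le\frac{\min\{m,n\}}{32}.$$

Then it receives identical answers on two instances whose values of $\mathrm{OT}_\gamma$ differ by more than $w/3$. Their values of $\mathrm{OT}$ also differ by more than $w/3$.

The proof is in Appendix A.4. Such an algorithm cannot estimate either value to within $w/6$. Since one further semi-dual call evaluates a candidate, the bound also applies to finding a $w/6$-maximizer.

Both theorems remain true, with the same proofs, if each semi-dual or transposed call may choose its own regularization in $(0,\gamma]$.

## 4 Dual calls: polylogarithmic complexity

### 4.1 Gradients along a line

Let $e=(\mathbf 1_m,0)$. As $d$ varies, the entries of $T(y-de)$ are shifted hinge functions of $\alpha_i+\beta_j-c_{ij}$. Linear combinations of the gradients $\nabla D(y-de)$ therefore give the marginals of piecewise linear functions of these quantities. Logarithmically many pieces are enough to imitate an exponential. The semi-dual offers nothing similar, because its plan does not change when a constant is added to $\alpha$.

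Set $x_k=(2^k-1)/(mn)$ for $k\ge0$. Let $g$ be the piecewise linear function on $[0,\infty)$ with $g(x_k)=k$. Define

$$\lambda=30\Lambda,\qquad R(T)=\lambda\sum_{i,j}\int_0^{T_{ij}}g(x)\,dx,\qquad\nu=\mu+\Big(\frac{\mathbf 1_m}{m},\frac{\mathbf 1_n}{n}\Big).$$

For $0<\varepsilon\le1$, put

$$K=\lceil\log_2(10mn)\rceil,\qquad N=\Big\lceil\frac{320\Lambda K}{\varepsilon}\Big\rceil,\qquad\zeta=\frac{\varepsilon}{48\Lambda}.$$

**Algorithm 1.** Start from $y^{-1}=y^0=0$. For $t=1,\dots,N$:

1. Set $\hat y^t=2y^{t-1}-y^{t-2}$ and $\bar y^t=\frac1t\sum_{s\le t}\hat y^s$.
2. Compute a vector $r^t\ge0$ with $-\zeta\nu\le r^t-AT^t\le\zeta\nu$, where
$$T^t=\operatorname*{argmin}_{T\ge0}\ R(T)+t\,\mathcal L(T,\bar y^t).$$
3. Obtain $y^t$ by clipping each coordinate of $y^{t-1}+\Lambda(\mu-r^t)/\nu$ to $[-2\Lambda,\Lambda]$.

Return $\bar y^N-(\varepsilon/2)e$.

The matrix $T^t$ need not be formed. We will show that

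$$AT^t=\sum_{k=0}^{K-1}\omega_k\big(\nabla D(\bar y^t-d_{k+1}e)-\nabla D(\bar y^t-d_ke)\big),\tag{3}$$

where

$$d_k=\gamma x_k+\frac{\lambda k}{t},\qquad\omega_k=\frac{\gamma(x_{k+1}-x_k)}{d_{k+1}-d_k}\in(0,1).$$

### 4.2 Guarantees

**Theorem 3** *(Upper bound for the dual).* For all positive marginals, all $\gamma>0$ and all $0<\varepsilon\le1$, Algorithm 1 returns an $\varepsilon$-maximizer of $D$. It has two implementations, each using $O(\Lambda\varepsilon^{-1}\log^2(mn))$ evaluations of $\nabla D$ and no other access to $C$.

1. The first is deterministic. Outside the oracle, it uses $O(m+n)$ memory and $O(m+n)$ operations per evaluation.
2. The second is randomized. With probability at least $0.9$, it succeeds and every call has size $O\big(\Lambda^2\varepsilon^{-2}(m+n)\log(\Lambda mn/\varepsilon)\big)$.

The proof is in Appendix A.5. Its key step is that the asymmetric clipping keeps all marginals of $T^t$ below $6\nu$. This permits step sizes inversely proportional to $\nu$.

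The auxiliary term $R$ does not change the problem being solved. For the output $y$, strong convexity of $\mathcal L(\cdot,y)$ gives $\|T(y)-T^\star\|^2\le2\varepsilon/\gamma$.

## 5 Comparison at equal approximation error

**Choice of $\gamma$.** Blondel et al. (2018, Theorem 1) show that

$$0\le\mathrm{OT}_\gamma-\mathrm{OT}\le\frac\gamma2\min\{\|a\|^2,\|b\|^2\}.$$

For $m=n$ and flat marginals, $\gamma=\varepsilon n$ thus gives error at most $\varepsilon$. This order cannot be increased. With uniform marginals, $c_{ij}=1_{i\ne j}$ and $\gamma\le n$, the plan $I/n$ and the potentials $(\gamma\mathbf 1/n,0)$ certify that the error is exactly $\gamma/(2n)$. Substituting $\gamma=\varepsilon n$ in §3 and §4 gives Table 1.

**Entropy versus squared 2-norm.** Fix a small $\varepsilon$ and take uniform marginals. With entropy, $O(\log n)$ exact block updates estimate $\mathrm{OT}$ to within $\varepsilon$. With the squared 2-norm and any $\gamma=O(n)$, Theorem 2 shows that a deterministic method needs $\Omega(\sqrt n)$ exact block updates, however it combines them. The smaller approximation error of the squared 2-norm at equal $\gamma$ does not make up for this loss.

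These are worst-case statements. They are compatible with the good behavior of the semi-dual observed on color transfer.

## 6 Related work

**Quadratically regularized OT.** The closest complexity analysis is that of Pasechnyuk et al. (2023). They give upper bounds for alternating minimization, accelerated methods and a coordinate method, all with iteration counts polynomial in the dimension. For $m=n$ and bounded potentials, their accelerated bound is $O(n/\sqrt{\gamma\varepsilon})$ iterations. For $\gamma\le\varepsilon n$, Theorem 3 improves it by a factor of order at least $\sqrt n/\log^2n$. González-Sanz, Nutz and Riveros Valdevenito (2026) prove a Polyak–Łojasiewicz inequality under regularity assumptions on the marginals and the cost. We know of no earlier lower bound for arbitrary algorithms on this semi-dual, and of no separation between it and the dual.

**Lower bounds.** Resisting oracles go back to Nemirovski and Yudin (1983). Their hard functions are not OT objectives, so their bounds leave room for solvers that exploit transport structure.

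The adversary in Theorem 2 is in the spirit of Nisan (2021), who confines the revealed edges of a graph to a small vertex cover. In Nisan's demand-query model, Mehra, Mukhopadhyay and Shah (2026) study constant-factor matching with $O(n)$ queries per round. They obtain $\tilde\Theta(\sqrt n)$ deterministic rounds and $\Theta(\log n/\log\log n)$ randomized rounds. That model has no regularization and allows separate prices for each vertex. In ours, all columns face the same potential, the bound depends on $\gamma$, and Theorem 1 survives randomization.

**Fast OT solvers.** Jambulapati, Sidford and Tian (2019) solve unregularized OT in $\tilde O(1/\varepsilon)$ parallel iterations. Chen et al. (2022) solve flow problems with separable convex costs in almost-linear time. Both access the costs directly, and we claim no improvement in arithmetic complexity over them.

Algorithm 1 combines extrapolation (Chambolle and Pock, 2011) with optimistic regularized leader updates (Rakhlin and Sridharan, 2013). Marginal-dependent step sizes and clipped dual variables appear in the entropic extragradient method of Li et al. (2023); see also Burns and Liang (2025). Keeping constraints nearly satisfied throughout a run is familiar from packing solvers (Allen-Zhu and Orecchia, 2015). What Theorem 3 adds is that this rate can be reached using only gradients of the quadratic dual, at a fixed $\gamma$.

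## 7 Conclusion

The accelerated rate for the quadratic semi-dual is optimal, including its dimension factor, until it becomes cheaper to read the whole cost matrix. The dual needs only polylogarithmically many gradients at fixed accuracy, because it retains a direction that the semi-dual removes.

Two questions remain. Our sharp dependence on $\varepsilon$ uses flat but nonuniform marginals, and a gap of up to $\varepsilon^{-1/2}$ remains for exactly uniform ones. We also have no matching lower bound for unrestricted dual gradients.

## Appendix A: Proofs

### A.1 Proofs of Lemma 1 and Proposition 1

**Proof of the lemma.** Let $(\alpha,\beta)$ maximize $D$, so that $T(\alpha,\beta)=T^\star$. Every entry satisfies $\alpha_i+\beta_j\le1+\gamma T^\star_{ij}$. If $T^\star_{i'j'}>0$, then $\alpha_{i'}+\beta_{j'}\ge0$, and so

$$\alpha_i+\beta_j\le(\alpha_i+\beta_{j'})+(\alpha_{i'}+\beta_j)\le2+\gamma T^\star_{ij'}+\gamma T^\star_{i'j}.$$

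Averaging over $(i',j')$ with weights $T^\star_{i'j'}$ gives

$$\alpha_i+\beta_j\le2+\gamma\|b\|_\infty a_i+\gamma\|a\|_\infty b_j\le2\Lambda .$$

Add a constant to $\alpha$ and subtract it from $\beta$ so that $\max\alpha=\max\beta$. Both maxima are then at most $\Lambda$. Each row $i$ contains a positive entry $T^\star_{ij}$, whence $\alpha_i\ge-\beta_j\ge-\Lambda$. The same holds for columns. $\square$

**Proof of the proposition.** On an $L$-smooth concave function, $N$ accelerated steps from the origin leave an error of at most $2L\|\alpha^\star\|^2/N^2$ (Beck and Teboulle, 2009, Theorem 4.4). Here $L=n/\gamma$ and $\|\alpha^\star\|^2\le m\Lambda^2$.

For the second claim, query $\alpha_i=1+\gamma$ with all other coordinates zero. Then $\beta_j=c_{ij}+\gamma b_j-1-\gamma\le0$ solves (2). The answer therefore reveals row $i$ of $C$. $\square$

### A.2 A screening lemma

Both lower bounds rest on the following observation.

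**Lemma 2** *(Screening).* Fix $\alpha$, a column $j$, a set $O$ of rows, and numbers $\theta$ and $\delta>0$. Suppose that $k$ rows outside $O$ have $\alpha_i-c_{ij}\ge\theta$, where $k\delta\ge\gamma b_j$. Then $\beta_j(\alpha)$ and column $j$ of the plan are the same for all costs $(c_{ij})_{i\in O}$ that satisfy $\alpha_i-c_{ij}\le\theta-\delta$.

*Proof.* Let $\beta_j$ solve (2) with the rows of $O$ omitted. Then $k[\theta+\beta_j]_+\le\gamma b_j\le k\delta$, so $\theta-\delta+\beta_j\le0$. The omitted terms therefore vanish, and $\beta_j$ also solves the full equation. $\square$

In the next two subsections we write $\tau=4\gamma(1-w)/(mn)$. The hypotheses of either theorem imply

$$\tau\le1,\qquad\frac{\gamma w}{mn}\le10^{-6}.\tag{4}$$

Suppose that heavy rows have potential $\tau$ and heavy columns have potential $0$. Their linear terms and the heavy–heavy entries then contribute to $D$ the amount

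$$(1-w)\tau-\frac{mn\tau^2}{8\gamma}=\frac{2\gamma(1-w)^2}{mn}=:V .$$

This is also the regularized cost of spreading mass $1-w$ uniformly over the heavy block.

### A.3 Proof of Theorem 1

We construct a distribution of instances on which every deterministic algorithm fails with probability at least $1/2$. Averaging over the random seed then proves the theorem.

Put $M=m/2$, $H=72N$ and $k=\lceil M/H\rceil$. The hypotheses give

$$M\ge500,\qquad H\le M,\qquad kH\le2M,\qquad\frac kH\ge\frac M{H^2}\ge\frac{2\gamma w}n.\tag{5}$$

**The distribution.** Give each light row a string of $H$ bits. All bits are independent and equal to one with probability $1/H$. Let $\ell_i\in\{0,\dots,H\}$ be the number of initial zeros of string $i$, and put $u_i=\ell_i/H$. Set $c_{ij}=u_i$ on the light block.

**Answering a call while reading few bits.** We read each string from left to right, and retain what has been read from one call to the next. Let $z_i$ be the number of zeros read in row $i$. The row is *open* if no one has been read in it and $z_i<H$. Otherwise it is *closed*, and $u_i$ is known.

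Given a query $\alpha$, define the *score* of an open row as $\alpha_i-z_i/H$. This is an upper bound on $\alpha_i-u_i$. We proceed in two phases.

1. Repeatedly read the next bit of an open row of largest score, breaking ties by index. Stop when $k$ ones have been read during this call, or when no row is open.
2. Read one more bit of each open row.

We claim that the bits read so far determine the answer. This is clear if no row remains open. Otherwise, let $\theta$ be the largest score of an open row at the end of phase 1.

The largest score does not increase during that phase. Hence the $k$ rows in which it found a one satisfy $\alpha_i-u_i\ge\theta$. After phase 2, every open row satisfies $\alpha_i-u_i\le\theta-1/H$, whatever its unread bits are. By (5), Lemma 2 applies to every light column, with $\delta=1/H$ and $O$ the set of open rows. Heavy columns contain no unknown costs. This proves the claim.

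**Many rows remain uncertain.** Given the past, each newly read bit is a one with probability $1/H$. Phase 1 therefore reads at most $kH\le2M$ bits in expectation, and phase 2 reads at most $M$. The total number $B$ of bits read satisfies $\mathbb EB\le3MN$.

At the end of the run, call a light row *fresh* if it is open and $z_i\le H/2$. The expected number of ones read is $\mathbb EB/H$, and at most $2B/H$ rows have $z_i>H/2$. So the expected number of light rows that are not fresh is at most

$$\frac{3\,\mathbb EB}H\le\frac{9MN}H=\frac M8 .$$

By Markov's inequality, at least $M/2$ rows are fresh with probability at least $3/4$.

Condition on a record of reads for which this happens. The output $\alpha$ is now fixed, and the unread bits are still independent with their original law. For a fresh row,

$$\Pr(u_i=1)\ge(1-1/H)^H\ge\tfrac13,\qquad\Pr(u_i\le\tfrac34)\ge1-(1-1/H)^{H/4}\ge\tfrac15 .$$

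Consequently, $\Pr(|u_i-v|\ge1/8)\ge1/5$ for every real $v$.

Using only the record, choose $P=\lfloor M/4\rfloor\ge M/5\ge100$ disjoint pairs of fresh rows. Put $q_i=\alpha_i-u_i$. The events $|q_i-q_{i'}|\ge1/8$ are independent across the pairs, and each has probability at least $1/5$. By Hoeffding's inequality, at least $P/10$ of them occur, except with probability $e^{-P/50}<1/3$. Thus, with overall probability at least $1/2$,

$$\sum_{\text{pairs }\{i,i'\}}|q_i-q_{i'}|\ge\frac M{400}.\tag{6}$$

**From uncertainty to suboptimality.** Let $\bar u$ be the mean of the $u_i$. Take potential $u_i$ on light rows, $\tau$ on heavy rows and $0$ on all columns. By (4), the associated plan vanishes outside the heavy block. Evaluating $D$ gives

$$\mathrm{OT}_\gamma\ge w\bar u+V .$$

In each pair, set $\sigma_i=1$ for a row with the larger $q_i$, and $\sigma_i=-1$ for the other row. Set $\sigma_i=0$ on the remaining light rows. Define

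$$T_{ij}=\begin{cases}4w(1+\sigma_i)/(mn)&\text{on the light block},\\4(1-w)/(mn)&\text{on the heavy block},\\0&\text{elsewhere.}\end{cases}$$

Since $\sum_i\sigma_i=0$, the column sums of $T$ are $b$. Its light block has mass $w$ and entries at most $8w/(mn)$. Inserting $T$ in (1) gives

$$S(\alpha)\le w\bar u+V+\frac{4\gamma w^2}{mn}-\frac wM\sum_i\sigma_iq_i .$$

By (4) and (6),

$$\mathrm{OT}_\gamma-S(\alpha)\ge\frac w{400}-4\cdot10^{-6}w>\frac w{500}.\qquad\square$$

### A.4 Proof of Theorem 2

**The adversary.** We maintain a set $I$ of open light rows, a set $J$ of open light columns, and a floor $h$. Initially all light rows and columns are open, and $h=0$. Exactly the costs in $I\times J$ are unassigned. To *close* a row or column, we assign the current value of $h$ to its unassigned costs and remove it from $I$ or $J$.

The invariant is that all past answers are the same for every completion of $I\times J$ with costs in $[h,1]$. Closing a row or column preserves this property, and so does raising $h$. Put $\delta=1/(4N)$.

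*Semi-dual call.* Close the $k=\lceil8N\gamma w/n\rceil$ open rows with the largest $\alpha_i$. Let $\theta$ be the least value of $\alpha_i-h$ among them. Then raise $h$ by $\delta$. Every completion now satisfies $\alpha_i-c_{ij}\le\theta-\delta$ on $I\times J$, and $k\delta\ge2\gamma w/n$. Lemma 2 determines the answer in the columns of $J$. All other columns are fully assigned.

*Transposed call.* Proceed symmetrically, closing $\lceil8N\gamma w/m\rceil$ columns.

*Dual call.* As long as $I$ and $J$ are nonempty and $\max_I\alpha+\max_J\beta>h$, close one maximizing row and one maximizing column. Afterwards $T(y)$ vanishes on $I\times J$ for every completion, so the answer is determined.

Suppose that this call closes $p$ rows and $p$ columns. All $p^2$ entries between them have cost $h$ and satisfy $\alpha_i+\beta_j>h$. The size of the call is therefore at least $p^2$.

**Counting.** The floor never exceeds $N\delta=1/4$. Semi-dual calls close at most

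$$Nk\le N+\frac{8N^2\gamma w}n\le\frac m{32}$$

rows. By the invariant, each initial segment of the interaction occurs on an actual instance, so it obeys the assumed bound on sizes. Dual calls thus close at most $m/32$ rows. At every stage, at most one eighth of the light rows are closed, and the same holds for columns. In particular, the adversary never runs out of rows or columns.

**Two completions.** Let $C^-$ and $C^+$ fill the final block $I\times J$ with $1/4$ and $1$, respectively. All light–light costs of $C^-$ are at most $1/4$. The plan that is uniform on each of the two blocks gives

$$\mathrm{OT}_\gamma(C^-)\le\frac w4+V+\frac{2\gamma w^2}{mn}.$$

For $C^+$, take $\alpha_i=1$ on $I$, $\alpha_i=\tau$ on heavy rows and $\beta_j=-1$ on closed light columns. Set all other potentials to zero. The associated plan vanishes outside the heavy block, so

$$\mathrm{OT}_\gamma(C^+)\ge\frac{7w}8-\frac w8+V.$$

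By (4), the difference exceeds $w/3$. The same plan and potentials, with $\tau$ replaced by $0$, give $\mathrm{OT}(C^-)\le w/4$ and $\mathrm{OT}(C^+)\ge3w/4$. $\square$

### A.5 Proof of Theorem 3

We have $\mu\le\nu\le3/2$. The row coordinates of $\nu$ sum to $2$, and so do its column coordinates. The slope of $g$ on $[x_k,x_{k+1}]$ is $1/(x_k+x_1)$, so

$$g'(x)\ge\frac1{x+x_1}\quad\text{almost everywhere},\qquad x_1=\frac1{mn}.\tag{7}$$

Write $\hat y^t=(\hat\alpha^t,\hat\beta^t)$, $\bar y^t=(\bar\alpha^t,\bar\beta^t)$, $\Delta_t=y^t-y^{t-1}$ and $T^0=0$. The optimality condition for $T^t$ is

$$\lambda g(T^t_{ij})+t\gamma T^t_{ij}=t[\bar\alpha^t_i+\bar\beta^t_j-c_{ij}]_+=\Big[\sum_{s\le t}(\hat\alpha^s_i+\hat\beta^s_j-c_{ij})\Big]_+ .\tag{8}$$

We begin with two lemmas on the matrices $T^t$.

**Lemma 3** *(Marginals stay bounded).* If $r^1,\dots,r^{t-1}$ meet the requirements of step 2, then $AT^t\le6\nu$.

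*Proof.* We have $T^1=0$. Assume the claim for $t$, and suppose that $r^t$ also meets the requirements. Since $r^t\ge0$, we have $\Delta_t\le\Lambda$. Hence $\hat y^{t+1}=y^t+\Delta_t\le2\Lambda$. By (8), every entry with $T^{t+1}_{ij}>T^t_{ij}$ satisfies

$$\lambda\big(g(T^{t+1}_{ij})-g(T^t_{ij})\big)\le[\hat\alpha^{t+1}_i+\hat\beta^{t+1}_j]_+ .\tag{9}$$

Fix a row $i$. The argument for columns is symmetric.

Suppose first that $(AT^t)_i\ge5\nu_i$. Then $r^t_i\ge4\nu_i$, so the unclipped step in this coordinate is at most $-3\Lambda$. Thus $y^t_i=-2\Lambda$ and $\hat\alpha^{t+1}_i\le-2\Lambda$. The right side of (9) vanishes for all $j$, and no entry of the row increases.

Suppose next that $(AT^t)_i<5\nu_i$. By (7) and (9),

$$T^{t+1}_{ij}+x_1\le e^{4\Lambda/\lambda}(T^t_{ij}+x_1)\le\tfrac76(T^t_{ij}+x_1).$$

Summing over $j$ gives $(AT^{t+1})_i\le\frac{35}6\nu_i+\frac1{6m}\le6\nu_i$. $\square$

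Introduce the mutually dual norms

$$\|z\|_\nu^2=\frac1\Lambda\sum_l\nu_lz_l^2,\qquad\|z\|_*^2=\Lambda\sum_l\frac{z_l^2}{\nu_l},$$

and let $B_t=R(T^t)-R(T^{t-1})-\langle\nabla R(T^{t-1}),T^t-T^{t-1}\rangle$.

**Lemma 4** *(Movement of the marginals).* Under the hypothesis of Lemma 3, $\frac12\|A(T^t-T^{t-1})\|_*^2\le B_t$.

*Proof.* Put

$$E_{ij}=\frac{(T^t_{ij}-T^{t-1}_{ij})^2}{T^t_{ij}+T^{t-1}_{ij}+x_1}.$$

By (7), $B_t\ge\frac\lambda2\sum_{ij}E_{ij}=15\Lambda\sum_{ij}E_{ij}$. By Cauchy–Schwarz and Lemma 3, each row satisfies

$$\big(A(T^t-T^{t-1})\big)_i^2\le\Big(12\nu_i+\frac1m\Big)\sum_jE_{ij}\le13\nu_i\sum_jE_{ij}.$$

The analogous bound holds for columns. The left side of the claim is therefore at most $13\Lambda\sum_{ij}E_{ij}$. $\square$

**Proof of the theorem: convergence.** Let $G_t=\mu-AT^t$, and take $y^\star$ from Lemma 1. Since $\mathrm{OT}_\gamma=D(y^\star)\le\mathcal L(T^t,y^\star)$,

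$$N\,\mathrm{OT}_\gamma\le\sum_t\mathcal L(T^t,\hat y^t)+\sum_t\langle G_t,y^\star-y^t\rangle+\sum_t\langle G_t,y^t-\hat y^t\rangle .\tag{10}$$

We bound the three sums in turn.

The matrix $T^t$ minimizes $F_t=R+\sum_{s\le t}\mathcal L(\cdot,\hat y^s)$ over $T\ge0$, and $F_t-R$ is convex. Hence $F_t(T^t)\ge F_{t-1}(T^{t-1})+B_t+\mathcal L(T^t,\hat y^t)$. Summing from $F_0(T^0)=0$, we get, for every $T\ge0$,

$$\sum_t\mathcal L(T^t,\hat y^t)\le R(T)+N\mathcal L(T,\bar y^N)-\sum_tB_t .\tag{11}$$

Step 3 is a projected gradient step for $\|\cdot\|_\nu$, so

$$\langle\mu-r^t,y^\star-y^t\rangle\le\tfrac12\|y^\star-y^{t-1}\|_\nu^2-\tfrac12\|y^\star-y^t\|_\nu^2-\tfrac12\|\Delta_t\|_\nu^2 .$$

Moreover, $\frac12\|y^\star\|_\nu^2\le2\Lambda$, $\|r^t-AT^t\|_1\le4\zeta$ and $\|y^\star-y^t\|_\infty\le3\Lambda$. Therefore

$$\sum_t\langle G_t,y^\star-y^t\rangle\le2\Lambda+12\Lambda\zeta N-\tfrac12\sum_t\|\Delta_t\|_\nu^2 .\tag{12}$$

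Finally, $y^t-\hat y^t=\Delta_t-\Delta_{t-1}$ and $\Delta_0=0$. Lemma 3 gives $\frac12\|G_N\|_*^2\le72\Lambda$. Summation by parts, Young's inequality and Lemma 4 yield

$$\begin{aligned}\sum_t\langle G_t,y^t-\hat y^t\rangle&=\langle G_N,\Delta_N\rangle+\sum_{t=2}^N\langle G_{t-1}-G_t,\Delta_{t-1}\rangle\\&\le72\Lambda+\sum_tB_t+\tfrac12\sum_t\|\Delta_t\|_\nu^2 .\end{aligned}\tag{13}$$

We have $K\ge6$ and $x_K\ge9$. If $|T|\le2$, then $R(T)\le\lambda K|T|\le60\Lambda K$. For such $T$, (10)–(13) give

$$\mathcal L(T,\bar y^N)\ge\mathrm{OT}_\gamma-\frac{(74+60K)\Lambda}N-12\Lambda\zeta\ge\mathrm{OT}_\gamma-\frac\varepsilon2 .$$

The output $y$ satisfies $\mathcal L(T,y)=\mathcal L(T,\bar y^N)+\frac\varepsilon2(|T|-1)$. This is at least $\mathrm{OT}_\gamma-\varepsilon$ when $|T|\le2$, and at least $\mathrm{OT}_\gamma$ when $|T|=2$.

If $|T|>2$, the segment from $T^\star$ to $T$ has an interior point of mass $2$. Since $\mathcal L(T^\star,y)=\mathrm{OT}_\gamma$, convexity forces $\mathcal L(T,y)\ge\mathrm{OT}_\gamma$. Minimizing over all $T\ge0$ gives $D(y)\ge\mathrm{OT}_\gamma-\varepsilon$.

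**Deterministic implementation.** By Lemma 3, $T^t_{ij}\le9\le x_K$. Thus $T^t=\sum_{k=0}^{K-1}X^k$, where the layers are

$$X^k_{ij}=\min\{[T^t_{ij}-x_k]_+,\ x_{k+1}-x_k\}.$$

The function $x\mapsto\gamma x+\lambda g(x)/t$ is increasing and maps $[x_k,x_{k+1}]$ affinely onto $[d_k,d_{k+1}]$. By (8),

$$X^k=\omega_k\big(T(\bar y^t-d_ke)-T(\bar y^t-d_{k+1}e)\big).\tag{14}$$

Applying $A$ and summing over $k$ proves (3). Step 2 can therefore be carried out exactly with $K+1$ gradients, accumulated one at a time. The total is $N(K+1)$ gradients, which proves part 1.

**Randomized implementation.** Let $L=\lceil13\zeta^{-2}\log(100NK(m+n))\rceil$. We describe the estimation of the row sums; column sums are handled symmetrically. Condition on a past in which all earlier estimates met the requirements, so that Lemma 3 applies.

For each layer $k$, keep each column independently with probability $\pi_k=\min\{1,L2^k/n\}$. Make the two calls in (14), setting $\beta_j=-\max_i\alpha_i$ in every discarded column. Those columns of the plans vanish. The two gradients then give the row sums of $X^k$ over the kept columns. Divide these sums by $\pi_k$ and add over $k$. The result $r^t_i$ is nonnegative and has mean $(AT^t)_i$.

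Layers with $\pi_k=1$ are computed exactly. The others contribute independent terms in $[0,1/(mL)]\subseteq[0,\nu_i/L]$, whose total variance is at most $6\nu_i^2/L$. Bernstein's inequality gives

$$\Pr\big(|r^t_i-(AT^t)_i|>\zeta\nu_i\big)\le2e^{-\zeta^2L/13}.$$

In either call for layer $k$, entry $(i,j)$ can be nonzero only if column $j$ is kept and $T^t_{ij}>x_k$. Row $i$ has at most $12\nu_imn/2^k$ entries above $x_k$. For $k\ge1$ this follows from Lemma 3 and $x_k\ge2^{k-1}/(mn)$. For $k=0$ it follows from $m\nu_i\ge1$.

The expected number of these entries that are kept is at most $12Lm\nu_i$. By the Chernoff bound, their number exceeds $24Lm\nu_i$ with probability at most $e^{-4L}$. If this happens in no row, both calls have size at most $48Lm$.

A union bound over iterations, layers, rows and columns bounds the probability of any failure by $0.03$. The implementation uses $4NK$ gradients, and outside the failure event every call has size at most $48L\max\{m,n\}$. This proves part 2. $\square$
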